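# Tight Bounds for the Best Order of Moves in Sequential Transportation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a transportation game, each of $n$ players picks one of $m$ buses to reach a common destination, and each bus visits its passengers according to its own permutation. Da Silva, Miyazawa, Romero and Schouery showed that sequential play can be very inefficient. In metric instances with $m=n$, the longest ride in a subgame perfect equilibrium can be $2n-1$ times the optimum, although every Nash equilibrium of the simultaneous game is optimal. We determine how far this bound can be improved by choosing the order of moves. We construct metric instances with $m=n$ and bus-dependent permutations in which *every* fixed order has a subgame perfect equilibrium of ratio $(2-o(1))\ln n/\ln\ln n$. We also give an order that matches this bound, including the constant. For all $n$ and $m$, we determine the best guarantee on metric instances up to a constant factor. In contrast, an adaptive order recovers the simultaneous guarantee for the longest ride, and a fixed order recovers the known simultaneous upper bound for the sum of the rides.

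**Keywords:** Transportation, Sequential games, Order of moves, Subgame perfect equilibrium, Price of Anarchy

## 1. Introduction

Passengers of a shuttle service usually book one after another, and those who book late can lengthen the trips of those who booked early. The operator may be unable to assign passengers to vehicles or to change the routes. It can, however, decide who books first. We study how much this power is worth.

We work with the *transportation games* of Fotakis, Gourvès and Monnot [2]. Players located in a metric space choose buses, and each pays the distance that she rides. Three social cost functions have been considered: the total distance $D$ driven by the buses, the largest cost $E$ of a player, and the sum $U$ of the costs. The *Price of Anarchy* (PoA) compares the worst pure Nash equilibrium with the optimum. Fotakis et al. proved that it equals $n$ for $D$ and $2\lceil n/m\rceil-1$ for $E$. Da Silva et al. [1] placed it between $2n/m-1$ and $2n/m+1$ for $U$.

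The *Sequential Price of Anarchy* (SPoA) of Paes Leme, Syrgkanis and Tardos [3] makes the same comparison for the worst *subgame perfect equilibrium* (SPE) when players move in turn. Da Silva et al. [1] proved that it is at most $2n-1$ for both $E$ and $U$, with equality when $m=n$. Their examples depend on a bad order of moves, and reversing that order makes every SPE optimal. This suggests that a well-chosen order might always restore the simultaneous guarantee. We show that this is false for $E$.

The idea of letting an authority choose the order, either in advance or adaptively, is due to Chen, Giessler, Mamageishvili, Mihalák and Penna [4]. For scheduling on two unrelated machines with favorable tie-breaking, they obtained ratio at most $n/2+1$ with a fixed order and ratio $1$ with an adaptive one. Here, as in [1], the authority has no control over ties. Our lower-bound instances are close to the unit-job scheduling games with machine-dependent priority lists whose Nash equilibria were studied by Ravindran Vijayalakshmi, Schröder and Tamir [5]. To our knowledge, the best order has not been studied in transportation games, and no general upper bound for $E$ or $U$ below $2n-1$ was available for it.

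### 1.1. Main Contributions

Let $\mathrm{SPoA}^*$ denote the SPoA on metric instances when the best fixed order is chosen separately for each instance. Put

$$\mu=\frac mn\ln n,\qquad \Lambda(n,m)=1+\frac nm+\frac{\ln n}{\ln(2+\mu)}.$$

Our main result, Theorem 3.9, is that $\mathrm{SPoA}^*(E)=\Theta(\Lambda(n,m))$ for all $n,m\ge2$. Although the game involves no randomness, $\Lambda(n,m)$ is the order of the maximum load when $n$ balls are thrown into $m$ bins (see [7]). We also obtain the leading constant when $\mu\to0$, and when $\mu\to\infty$ with $\ln\mu=o(\ln n)$.

The main work is the lower bound, where a single instance must provide long chains of credible threats under every order. The matching order comes from the simultaneous eating procedure of Bogomolnaia and Moulin [6] and depends only on the permutations.

Table 1 summarizes the results for fixed orders. In Section 4 we show that an adaptive order achieves $2\lceil n/m\rceil-1$ for $E$. Fixed and adaptive orders are therefore separated by an unbounded factor.

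| Function | PoA [1, 2] | Worst order [1] | Best fixed order, LB | Best fixed order, UB |
|---|---|---|---|---|
| $D$ | $n$ | $n$ | $n$ (Prop. 3.1) | $n$ [2] |
| $E$ | $2\lceil n/m\rceil-1$ | $2n-1$ | $\Omega(\Lambda)$ (Thm. 3.9) | $O(\Lambda)$ (Thm. 3.9) |
| $E$, $m=n$ | $1$ | $2n-1$ | $(2-o(1))\frac{\ln n}{\ln\ln n}$ | $(2+o(1))\frac{\ln n}{\ln\ln n}$ |
| $U$ | $[2\frac nm-1,\,2\frac nm+1]$ | $2n-1$ | $2\frac nm-1$ (Thm. 3.10) | $2\frac nm+1$ (Thm. 3.10) |

*Table 1: Lower (LB) and upper (UB) bounds for metric instances. The worst-order entries are upper bounds for all $m$, shown in [1] to be tight for $m=n$.*

## 2. Model and Notation

### 2.1. Sequential Transportation Games

We write $[k]=\{1,\dots,k\}$. An instance $\Gamma$ has a set $N$ of $n$ players, a set $M$ of $m\ge2$ buses, a destination $t$, and a permutation $\pi_j$ of $N$ for each bus $j$. It also has a symmetric distance $d$ on $N\cup\{t\}$ that satisfies the triangle inequality. As in [1], distances may be zero.

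In an *outcome* $\sigma:N\to M$, bus $j$ visits its passengers in the order $\pi_j$ and then drives to $t$. The cost $c_i(\sigma)$ is the length of this route from $i$ onwards. The sum of the route lengths, each measured from its first passenger, is $D(\sigma)$. Further, $E(\sigma)=\max_i c_i(\sigma)$ and $U(\sigma)=\sum_i c_i(\sigma)$. We denote an optimal outcome by $\sigma^*$ and assume that its social cost is positive.

Write $u\succ_j v$ if $u$ comes after $v$ in $\pi_j$, so that $u$ can delay $v$ on bus $j$. The triangle inequality gives two facts.

* **(F1)** The cost of $v$ on bus $j$ depends only on the set of its passengers $u\succ_j v$. It does not decrease when this set grows.
* **(F2)** Every outcome has $c_i(\sigma)\ge d(i,t)$ for all $i$.

Given an order $\tau$ of $N$, the players of the game $\Gamma^\tau$ choose their buses in that order, with perfect information. A *history* lists the choices made so far. A strategy profile is an SPE if at no history can the player to move lower her final cost by choosing differently. Every subgame has an SPE, by backward induction.

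**Definition 2.1.** For $f\in\{D,E,U\}$, let $\mathrm{SPoA}(f,\Gamma^\tau)$ be the maximum of $f(\sigma)/f(\sigma^*)$ over the SPE outcomes $\sigma$ of $\Gamma^\tau$. We define

$$\mathrm{SPoA}^*(f)=\sup_\Gamma\ \min_\tau\ \mathrm{SPoA}(f,\Gamma^\tau),$$

where $\Gamma$ ranges over the metric instances with $n$ players and $m$ buses.

We build equilibria in the standard way, by answering each deviation with a bad continuation.

**Lemma 2.1.** *Let $\sigma$ be an outcome extending a history $H$. Suppose that the following holds for each player $i$ who has not moved in $H$ and each bus $j\ne\sigma_i$: if the predecessors of $i$ follow $\sigma$ and $i$ chooses $j$, the resulting subgame has an SPE in which $i$ pays at least $c_i(\sigma)$. Then $\sigma$ is an SPE outcome of the subgame at $H$.*

*Proof.* These subgames are disjoint. Play the given SPE in each of them, and follow $\sigma$ elsewhere. ∎

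The hypothesis is automatic for a player who already pays her smallest possible cost.

### 2.2. Layered Instances

A partition $N_1,N_2,\dots$ of $N$ is a partition into *layers* if $u\succ_j v$ for every bus $j$ whenever $u$ is in a lower layer than $v$. Given an assignment $\rho$ of the layers below $N_h$ to buses, the *layer game* $\Gamma_h(\rho)$ is played by $N_h$ in the order induced by $\tau$. The lower layers are fixed to $\rho$ and the higher layers are deleted.

The next lemma lets us treat one layer at a time, even when $\tau$ interleaves the layers.

**Lemma 2.2.** *Suppose that, for every $h$, the restriction of $\sigma$ to $N_h$ is an SPE outcome of the layer game in which the lower layers follow $\sigma$. Then $\sigma$ is an SPE outcome of $\Gamma^\tau$.*

*Proof.* Fix an SPE $\lambda^{h,\rho}$ of each game $\Gamma_h(\rho)$, taking one that yields $\sigma$ on $N_h$ when $\rho$ agrees with $\sigma$. For a history $H$, define an outcome $\sigma^H$ from the lowest layer upwards. If $\rho$ is its part below $N_h$, then its part on $N_h$ is obtained by continuing, according to $\lambda^{h,\rho}$, the moves that $N_h$ has made in $H$.

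Let the player $i\in N_h$ who moves at $H$ choose $\sigma^H_i$. This choice leaves $\sigma^H$ unchanged, so $\sigma^H$ is the outcome reached from $H$. If $i$ chooses another bus, then $\rho$ is unaffected and $N_h$ still continues according to $\lambda^{h,\rho}$. By (F1), the higher layers do not affect her cost, so she does not gain. Finally, $\sigma^H=\sigma$ for the empty history. ∎

Our instances use *sites*, which are points at distance $1$ from $t$ and distance $2$ from each other.

**Example 2.1.** Divide the players into $\lceil n/m\rceil$ layers of size $m$, except that the highest layer may be smaller. All players of a layer are at the same point, which is either a site or $t$. All buses have the same permutation. Assign the players of each layer to distinct buses.

In each layer game, the buses then start with identical routes, and the cost of a player is the same in all outcomes. By Lemma 2.2, this assignment is an SPE outcome for every order. These instances are variants of those in [1, 2].

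## 3. Inefficiency of Equilibria under the Best Fixed Order

### 3.1. Function D with Metric Instances

For the total distance driven, choosing the order does not help.

**Proposition 3.1.** *For metric transportation games, $\mathrm{SPoA}^*(D)=n$.*

*Proof.* In Example 2.1, put the odd layers at one site and the even layers at $t$. Each player adds $1$ to the route of her bus, so $D=n$. Using one bus for the site and another for the players at $t$ gives $D=1$. Conversely, $D(\sigma)\le nD(\sigma^*)$ for every outcome of a metric instance [2]. ∎

### 3.2. Function E with Metric Instances: Lower Bound

**Proposition 3.2.** *For metric transportation games, $\mathrm{SPoA}^*(E)\ge2\lceil n/m\rceil-1$, even with a common permutation.*

*Proof.* In Example 2.1, let the layers alternate between two sites. The highest layer pays $2\lceil n/m\rceil-1$. Using one bus per site gives $E=1$. ∎

To go further, we must make a player accept a long ride while most buses have short routes. She accepts if, on each of those buses, later movers would join and delay her. These movers must in turn be made to accept their own rides.

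Such threats cannot be available on every bus for every player. We therefore divide the buses into types and arrange that, under any order, most players can be threatened on all types but one. The same exceptional type serves for the whole tree of threats. Lower layers will then lengthen the routes of the exceptional buses.

**Example 3.1 (the grid).** Let $k,r,L$ be positive integers, and put $K=24kL^2$ and $R=Kr$. The *grid* is the set of players

$$P=[R]^k\times[Rr]\times[K],\qquad p=|P|=R^kK^2r^2=R^{k+2}.$$

A player $v=(x,y,\kappa)$ has *point* $(x,y)$ and *index* $\kappa$. These are only labels and are unrelated to her location. A *type* is a vector $a\in[r]^k$. It gives $v$ the score

$$F_a(v)=y+\langle a,x\rangle.$$

Fix a total order $\succ_a$ on $P$ in which $u\succ_a v$ whenever $u$ has a larger score, or has the same score and a smaller index.

Given an order of moves, a set $Y\subseteq P$ and a type $a$, put $W_1(Y,a)=Y$. Let $W_{g+1}(Y,a)$ consist of those $v\in W_g(Y,a)$ such that

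$$\text{for every type }a'\ne a,\text{ some }u\in W_g(Y,a)\text{ moves after }v\text{ and has }u\succ_{a'}v.$$

By induction on $g$, the set $W_g(Y,a)$ is monotone in $Y$.

**Lemma 3.3.** *For every order of moves and every $Y\subseteq P$, at most $p/4$ players of $Y$ lie outside $\bigcup_a W_L(Y,a)$.*

*Proof.* Let $X$ be the set of these players. By monotonicity,

$$W_L(A,a)=\emptyset\quad\text{for all }A\subseteq X\text{ and all types }a.\tag{1}$$

Fix any type $a_0$. By (1), $X$ is the union of the sets $W_g(X,a_0)\setminus W_{g+1}(X,a_0)$ with $1\le g<L$. Let $A$ be one of these sets. Since $6kL^2p/K=p/4$, it suffices to prove that $|A|\le6kLp/K$.

By the definition of $A$, each $v\in A$ has a type $\gamma(v)$ such that

$$\text{no }u\in A\text{ moving after }v\text{ has }u\succ_{\gamma(v)}v.\tag{2}$$

Say that a type $a$ *supports* $v\in A$ if $F_a(v)\ge F_a(u)$ for every $u\in A$ moving after $v$. By (2), $\gamma(v)$ supports $v$.

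*Step 1: at most $4kp/K$ players are supported by more than one type.* Suppose that two types supporting $v$ have entries $b<b'$ in coordinate $i$. Consider any later $u\in A$ that agrees with $v$ in all coordinates $x_l$ with $l\ne i$. The inequality

$$y(v)+s\,x_i(v)\ge y(u)+s\,x_i(u)$$

holds for $s=b$ and $s=b'$, and hence for $s=b+1$. Charge $v$ to the triple $(i,b,(x_l)_{l\ne i})$.

List the players charged to one triple in their order of moves. Along this list, both $y+bx_i$ and $y+(b+1)x_i$ are non-increasing, and together they determine the point. Their sum lies in $[4Rr]$ and strictly decreases whenever the point changes. The list therefore contains at most $4Rr$ points, and so at most $4RrK$ players. There are at most $krR^{k-1}$ triples, which gives at most $4kR^kr^2K=4kp/K$ players in total.

*Step 2: the remaining players form ordered lines.* Let $Z_1$ be the set of $v\in A$ supported only by $\gamma(v)$. Suppose that $u,v\in Z_1$, that $u$ moves before $v$, and that $F_{\gamma(u)}(u)=F_{\gamma(u)}(v)$. Then $\gamma(u)$ also supports $v$, so $\gamma(u)=\gamma(v)$. In particular, players of $Z_1$ with the same point have the same type $\gamma$.

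For $v=(x,y,\kappa)\in Z_1$ and $i\in[k]$, define

$$\mathrm{line}_i(v)=\big(\gamma_i(v),\ (x_l)_{l\ne i},\ y+\gamma_i(v)x_i\big).$$

For fixed $i$, this takes at most $r\cdot R^{k-1}\cdot2Rr=2p/K^2$ values.

If $\mathrm{line}_i(u)=\mathrm{line}_i(v)$, then $u$ and $v$ have equal scores under each of $\gamma(u)$ and $\gamma(v)$. Hence $\gamma(u)=\gamma(v)$. By (2), the one with the larger index moves later.

*Step 3: peeling.* For $i\in[k]$ and $\eta\in\{-1,1\}$, say that $v\in Z_g$ *passes the test* $(i,\eta)$ if some $u\in Z_g$ satisfies

$$\mathrm{line}_i(u)=\mathrm{line}_i(v),\qquad\kappa(u)>\kappa(v),\qquad\eta x_i(u)>\eta x_i(v).$$

Let $Z_{g+1}$ consist of the players of $Z_g$ who pass all $2k$ tests.

We show by induction that $v\in Z_g$ implies $v\in W_g(A,\gamma(v))$. This is clear for $g=1$. Let $v\in Z_{g+1}$ and $a'\ne\gamma(v)$. Choose $i$ with $a'_i\ne\gamma_i(v)$, and let $\eta$ be the sign of $a'_i-\gamma_i(v)$. The player $u$ given by the test $(i,\eta)$ moves after $v$ and has $\gamma(u)=\gamma(v)$. Thus both $u$ and $v$ lie in $W_g(A,\gamma(v))$. Moreover,

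$$F_{a'}(u)-F_{a'}(v)=(a'_i-\gamma_i(v))\,(x_i(u)-x_i(v))>0.$$

This completes the induction, and (1) now gives $Z_L=\emptyset$.

It remains to count the players of $Z_g$ who fail a fixed test $(i,\eta)$. Suppose that the players of $Z_g$ with a given value of $\mathrm{line}_i$ occupy $w$ points, and rank these points by $\eta x_i$. If two of the players have the same value of rank minus index, then one exceeds the other in both, and the smaller one passes. Hence at most $w+K$ of them fail.

By Step 2, each of the $p/K$ points is counted for at most one value of $\mathrm{line}_i$. So at most $p/K+K\cdot2p/K^2=3p/K$ players fail the test. Therefore $|Z_g\setminus Z_{g+1}|\le6kp/K$, and

$$|A|\le\frac{4kp}{K}+(L-1)\frac{6kp}{K}\le\frac{6kLp}{K}.\qquad∎$$

We next turn the sets $W_g$ into credible threats. Suppose that all players are at sites. The *height* of a player is the number of stops from her own pickup onwards, where consecutive pickups at one site count as one stop and $t$ is not counted. A player of height $h$ pays $2h-1$. The *head* of a bus is its first passenger. The height of a bus is that of its head, or $0$ if it is empty.

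Consider a layer game whose players form a grid $P$ and occupy $p$ distinct sites. Every bus $j$ has a type $a$, and $\succ_j$ agrees with $\succ_a$ on $P$. In the following definitions and lemma, heads and heights of buses refer to the fixed lower layers.

Let $b_j$ be the height of bus $j$, let $z=\min_j b_j$, and call $j$ *low* if $b_j=z$. Let $Y\subseteq P$ be a set of players none of whom shares a site with a head. Call $v$ *$g$-forced* if $v\in W_g(Y,a)$ for some type $a$ all of whose buses have height at least $g-1$.

**Lemma 3.4.** *Suppose that there are at least $p$ low buses, and that no low bus has its head at a site of $P$. Assign the players of $P$ to distinct buses so that each player either takes a low bus, or takes a bus $j$ and is $(b_j+1)$-forced. Then this assignment is an SPE outcome of the layer game.*

*Proof.* Every player has height at least $z+1$ in every outcome. A player who is the only member of $P$ on a low bus attains this minimum, so she needs no threat in Lemma 2.1.

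Call a history *regular* if the players outside $Y$ have chosen only low buses. In a regular history, no player of $P$ shares a site with the head of her bus. Hence the current height of a player $v$ on bus $j$ is $b_j+1$ plus the number of players $u\in P$ on that bus with $u\succ_j v$.

By Lemma 2.1, it suffices to prove the following claim.

*Claim. If a $g$-forced player $v$ chooses any bus $j$ at a regular history, then the resulting subgame has an SPE in which her height is at least $g$.*

We use induction on $g$. Let $a$ be a type witnessing that $v$ is $g$-forced, and let $g_0\ge b_j+1$ be her height just after her move. If $g_0\ge g$, any SPE works by (F1). This covers the case $g=1$ and the case in which $j$ has type $a$.

Otherwise, put $u_0=v$. For $l=1,\dots,g-g_0$, the definition of the sets $W$ gives a player $u_l\in W_{g-l}(Y,a)$ who moves after $u_{l-1}$ and has $u_l\succ_j u_{l-1}$. Put all these players on bus $j$. Give every other player who has yet to move a low bus used by no one else in $P$. This is possible because there are at least $p$ low buses.

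The resulting outcome is regular. Player $v$ has height $g$, and $u_l$ has height at most $g-l$. Since $u_l$ is $(g-l)$-forced, the induction hypothesis supplies a threat against each of her deviations. By Lemma 2.1, this is an SPE outcome of the subgame. ∎

We now stack $L$ grids. When $n>m$, sites must be reused to keep the optimum equal to $1$. We insert filler layers so that this reuse does not weaken the threats.

**Proposition 3.5.** *Let $k,r,L,p$ be as in Example 3.1, and put $q=r^k$ and $\Delta=\lceil8m/p\rceil+1$. Suppose that*

$$12p\le m,\qquad12pL\le n,\qquad\Delta^L\le q.$$

*Then there is a metric instance with $n$ players, $m$ buses and $E(\sigma^*)=1$ in which every order of moves has an SPE outcome $\sigma$ with $E(\sigma)\ge2L-1$.*

*Proof.* **The instance.** Divide the buses as evenly as possible among the $q$ types. Since $q\le p\le m$, each type has between $1$ and $2m/q$ buses. Take $L$ copies $P_1,\dots,P_L$ of the grid as layers, from lowest to highest. A bus of type $a$ orders each copy by $\succ_a$.

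Let $T=\lfloor m/(4p)\rfloor$. Then $T\ge3$, and so $T\ge3m/(16p)$. For $\varphi\ge0$, *phase* $\varphi$ consists of the grids $P_h$ with $\varphi T<h\le(\varphi+1)T$. Between consecutive phases, insert two layers of $m$ *fillers* each. The lower one is located at a site $\alpha$ and the higher one at a site $\beta$.

The remaining sites form $T+1$ disjoint blocks of $p$ sites each. Every grid occupies one block, with one player per site. Grids in the same phase use different blocks. For $\varphi\ge1$, the grids of phase $\varphi$ also avoid the block of $P_{2\varphi}$, which belongs to an earlier phase.

So far there are at most $pL+2mL/T\le12pL\le n$ players. Put any missing players at $t$, as a new lowest layer. They pay $0$ and affect no cost, so we ignore them. There are $(T+1)p+2\le m$ sites, and using one bus per site gives $E(\sigma^*)=1$.

**Choosing players and types.** Fix an arbitrary order of moves. Put $\nu_h=\lfloor2m\Delta^{L-h}/q\rfloor$. Then

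$$\sum_{h=1}^L\nu_h\le\frac{2m\Delta^L}{q(\Delta-1)}\le\frac p4.\tag{3}$$

For $h=1,\dots,L$ in turn, we choose a set $V_h\subseteq P_h$ of size $\nu_h$. Let $Y_h$ consist of the players of $P_h$ who share no site with $V_1\cup\dots\cup V_{h-1}$. By (3) and Lemma 3.3, at least $p/2$ players lie in $\bigcup_aW_L(Y_h,a)$.

Label each of these players with one such type $a$, and let $C_h$ consist of the $(\Delta-1)\Delta^{L-h}\le q$ types used most often. The number of players with a label in $C_h$ is at least

$$\frac{(\Delta-1)\Delta^{L-h}}{q}\cdot\frac p2\ge\nu_h.$$

Choose $V_h$ among them.

Next, let $B_L$ consist of one arbitrary type, and put $B_{h-1}=B_h\cup C_h$ for $h=L,\dots,1$. By downward induction, $|B_h|\le\Delta^{L-h}$. Hence, for $h\ge1$, at most $\nu_h$ buses have a type in $B_h$.

**The outcome.** We define $\sigma$ from the lowest layer upwards.

* In $P_h$, each bus with a type in $B_h$ receives one player of $V_h$, whom we call a *builder*. Every other player takes a bus of minimum height used by no one else in $P_h$.
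* In a filler layer, all players take buses of minimum height, and each such bus receives at least one of them.

We show that this is well defined and satisfies the hypothesis of Lemma 2.2. We maintain the following invariants just before a grid $P_h$ of phase $\varphi$ is placed.

* **(a)** Every bus with a type in $B_{h-1}$ has height $h-1$.
* **(b)** Every bus has height at least $2\varphi$. Every head is a filler at $\beta$ of height $2\varphi$, or a non-builder from a grid of phase $\varphi$ of height $2\varphi+1$, or a builder from some $P_g$ of height $g$.

Both hold for $h=1$, when all buses are empty.

Assume that they hold before $P_h$. By (3), at most $Tp+p/4\le m/2$ heads belong to grids. So at least $m/2\ge p$ buses have height $2\varphi$, and these are the low buses. The head of a low bus, if it has one, is a filler or a builder from $P_{2\varphi}$. In neither case is it at a site of $P_h$. By (b), the choice of blocks and the definition of $Y_h$, no player of $Y_h$ shares a site with any head.

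Each builder of $P_h$ lies in $W_L(Y_h,a)\subseteq W_h(Y_h,a)$ for some $a\in C_h\subseteq B_{h-1}$. By (a), she is $h$-forced. Her own bus has height $h-1$, because $B_h\subseteq B_{h-1}$. Thus Lemma 3.4 applies with $Y=Y_h$, and the assignment of $P_h$ is an SPE outcome of its layer game. The builders get height $h$ and the others get height $2\varphi+1$, so the invariants persist within the phase.

Now suppose that $h=(\varphi+1)T<L$, so that two filler layers follow. By the same count, the minimum height is still $2\varphi$. No head is at $\alpha$, so the fillers at $\alpha$ get height $2\varphi+1$, which is the smallest possible for them. After they are placed, the minimum height is $2\varphi+1$ and no head is at $\beta$. The fillers at $\beta$ therefore get their smallest possible height, $2\varphi+2$. By Lemma 2.1, both assignments are SPE outcomes of their layer games.

Every bus now has height at least $2\varphi+2$, and every head is a new filler at $\beta$ or a builder. Buses with a type in $B_h$ received no filler, since their height is $h>2\varphi+1$. So the invariants hold at the start of the next phase.

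By Lemma 2.2, $\sigma$ is an SPE outcome. A builder of $P_L$ has height $L$ and pays $2L-1$. ∎

**Theorem 3.6.** *For every $\varepsilon\in(0,1)$ there is an $n_0$ such that, for metric transportation games with $n\ge n_0$ and $\mu\ge1$,*

$$\mathrm{SPoA}^*(E)\ge2\left\lfloor\frac{(1-\varepsilon)\ln n}{\ln(216\mu)}\right\rfloor-1.$$

*Proof.* Let $L$ be the value of the floor, so that $L\le\ln n$. If $L\le\lceil n/m\rceil$, use Proposition 3.2. Otherwise, fix $k$, depending only on $\varepsilon$, with $k/(k+2)>1-\varepsilon$. Put

$$r=\left\lfloor\frac{(n/(12L))^{1/(k+2)}}{24kL^2}\right\rfloor.$$

Since $1\le L\le\ln n$, we have $r=n^{1/(k+2)-o(1)}$, uniformly in $m$. For large $n$, it follows that

$$q=r^k\ge n^{1-\varepsilon}\qquad\text{and}\qquad\frac n{24L}\le p\le\frac n{12L}.$$

Hence $12pL\le n$ and $12p\le n/L\le m$. Also $\Delta\le9m/p\le216mL/n\le216\mu$, so $\Delta^L\le n^{1-\varepsilon}\le q$. Proposition 3.5 now applies. ∎

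### 3.3. Function E with Metric Instances: Upper Bound

We obtain an order by running the eating procedure of [6], with the buses as the eaters. Regard each player as one unit of a divisible good. At every moment, each bus eats, at unit speed, the last unfinished player in its permutation. The process ends at time $n/m$.

Let $e_i$ be the time at which player $i$ is finished. The *eating order* sorts the players by non-decreasing $e_i$, with ties broken arbitrarily.

Let $I_{ij}\subseteq[0,e_i)$ be the interval, possibly empty, during which bus $j$ eats player $i$. Then $\sum_j|I_{ij}|=1$ for every $i$. For each $j$, the intervals $I_{ij}$ partition $[0,n/m)$.

Fix an SPE outcome $\sigma$ for the eating order. Consider the closed tour that leaves $t$, visits $\{u:\sigma_u=j,\ e_u\le s\}$ in the order $\pi_j$, and returns to $t$. Let $\ell_j(s)$ be half of its length.

**Lemma 3.7.** *If $s\in I_{ij}$, then $c_i(\sigma)\le d(i,t)+2\ell_j(s)$.*

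*Proof.* Every $u\succ_j i$ has $e_u\le s<e_i$, and so moves before $i$. If $i$ chooses bus $j$, then all passengers picked up after her belong to the tour defining $\ell_j(s)$, whatever the later movers do. By the triangle inequality, she pays at most $d(i,t)+2\ell_j(s)$. Her equilibrium choice is at least as good. ∎

**Theorem 3.8.** *For every metric instance, every SPE outcome $\sigma$ of the eating order, and every $\theta>1$,*

$$\frac{E(\sigma)}{E(\sigma^*)}\le2+2\,\frac{\ln n+(\theta-1)n/m}{\ln\theta}.$$

*Proof.* Scale the distances so that $\max_id(i,t)=1$. Then $E(\sigma^*)\ge1$ by (F2). Put

$$w_i=\frac{d(i,t)+c_i(\sigma)}2,\qquad\Phi(s)=\sum_j\theta^{\ell_j(s)}.$$

By Lemma 3.7, $w_i-1\le\ell_j(s)$ for all $s\in I_{ij}$. Since $\sum_j|I_{ij}|=1$, this gives

$$\theta^{w_i-1}\le\sum_j\int_{I_{ij}}\theta^{\ell_j(s)}\,ds.\tag{4}$$

Fix $j$ and $s$, and let $u_1\succ_ju_2\succ_j\cdots$ be the players on the tour defining $\ell_j(s)$. Let $z_g$ be half the length of the tour $t,u_g,\dots,u_1,t$, with $z_0=0$. The triangle inequality gives $z_g\le z_{g-1}+1$ and $z_g\le w_{u_g}$. Therefore

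$$\theta^{z_g}-\theta^{z_{g-1}}\le(1-1/\theta)\,\theta^{z_g}\le(\theta-1)\,\theta^{w_{u_g}-1}.$$

Sum over $g$ and $j$, and apply (4). As $I_{ij}\subseteq[0,s)$ whenever $e_i\le s$, we obtain

$$\Phi(s)\le m+(\theta-1)\sum_{i:\,e_i\le s}\theta^{w_i-1}\le m+(\theta-1)\int_0^s\Phi(s')\,ds'.$$

By Grönwall's inequality, $\Phi(n/m)\le m\exp(\xi)$, where $\xi=(\theta-1)n/m$. Every term of $\Phi$ is at least $1$, so each bus $j$ satisfies

$$\theta^{\ell_j(n/m)}\le1+m(\exp(\xi)-1)\le1+m\xi\exp(\xi)\le\theta n\exp(\xi).$$

The result follows by taking logarithms, because $E(\sigma)\le2\max_j\ell_j(n/m)$. ∎

**Theorem 3.9.** *For metric transportation games with $n,m\ge2$, we have $\mathrm{SPoA}^*(E)=\Theta(\Lambda(n,m))$, with absolute constants. Moreover, as $n\to\infty$:*

1. *If $\mu\to\infty$ and $\ln\mu=o(\ln n)$, then $\mathrm{SPoA}^*(E)=(2+o(1))\ln n/\ln\mu$. In particular, for $m=n$,*
$$\mathrm{SPoA}^*(E)=(2+o(1))\frac{\ln n}{\ln\ln n}.$$
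2. *If $\mu\to0$, then $\mathrm{SPoA}^*(E)=(2+o(1))\,n/m$.*

*Proof.* Theorem 3.8 with $\theta=2+\mu$ gives the upper bound

$$2+\frac{4\ln n+2n/m}{\ln(2+\mu)}=O(\Lambda(n,m)).$$

For the lower bound, Proposition 3.2 gives $\max\{1,n/m\}$. This is $\Omega(\Lambda(n,m))$ if $n$ is bounded. The same holds if $\mu<1$, since then $\ln n<n/m$. For large $n$ and $\mu\ge1$, combine it with Theorem 3.6 for $\varepsilon=1/2$, using $\ln(216\mu)\le6\ln(2+\mu)$.

For item 1, take $\theta=\mu/\ln\mu$ in Theorem 3.8. Then $\ln\theta\sim\ln\mu$ and $(\theta-1)n/m=o(\ln n)$. The lower bound follows from Theorem 3.6 with $\varepsilon$ arbitrarily small. The additive constants are negligible because $\ln n/\ln\mu\to\infty$.

For item 2, take $\theta=1+\sqrt\mu$. The upper bound becomes

$$2+\frac{2n}{m}\cdot\frac{\mu+\sqrt\mu}{\ln(1+\sqrt\mu)}.$$

Since $n/m\to\infty$, this is $(2+o(1))\,n/m$, and Proposition 3.2 matches it. ∎

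### 3.4. Function U with Metric Instances

For $U$, the same order gives every SPE the guarantee that [1] proved for simultaneous Nash equilibria.

**Theorem 3.10.** *For metric transportation games, $2\frac nm-1\le\mathrm{SPoA}^*(U)\le2\frac nm+1$. The upper bound holds for the eating order.*

*Proof.* The lower bound is trivial if $n<m$. Otherwise, in Example 2.1, put the lowest layer at a site and all other players at $t$. The equilibrium costs $m+2(n-m)$, whereas the optimum is $m$.

For the upper bound, let $S=\sum_id(i,t)$, so that $S\le U(\sigma^*)$ by (F2). The triangle inequality gives $\sum_j\ell_j(s)\le S$ for all $s$. Averaging Lemma 3.7 over the intervals $I_{ij}$ and summing over the players yields

$$U(\sigma)\le S+2\int_0^{n/m}\sum_j\ell_j(s)\,ds\le\Big(1+\frac{2n}m\Big)S.\qquad∎$$

## 4. Function E with Adaptive Orders

An *adaptive order* [4] is a public rule that selects the next player as a function of the history. The following rule adapts the greedy construction of Nash equilibria for unit jobs with priority lists (see [5]). Take the first bus with the fewest passengers so far, and call the last player in its permutation who has not yet moved.

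**Proposition 4.1.** *Under this rule, every SPE outcome $\sigma$ of a metric instance satisfies $E(\sigma)\le(2\lceil n/m\rceil-1)E(\sigma^*)$.*

*Proof.* When a player is called, the selected bus has at most $\lfloor(n-1)/m\rfloor=\lceil n/m\rceil-1$ passengers. If she takes it, no later mover can delay her. By the triangle inequality, she can therefore secure a cost of at most $(2\lceil n/m\rceil-1)\max_id(i,t)$. The claim follows from (F2). ∎

For $m=n$, an adaptive order thus makes every SPE optimal for $E$, whereas the best fixed order can lose a factor of $(2+o(1))\ln n/\ln\ln n$.

If all buses have the same permutation, the rule is simply the fixed order that reverses it. Together with Proposition 3.2, this shows that the best fixed-order guarantee on such instances is exactly $2\lceil n/m\rceil-1$. Bus-dependent permutations are therefore necessary in Theorem 3.6.

## 5. Conclusion and Future Work

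We determined how much a fixed order of moves can improve the sequential bounds of da Silva et al. [1] on metric instances. It gives no improvement for $D$, and it recovers the simultaneous bounds for $U$. For $E$, the best guarantee is $\Theta(\Lambda(n,m))$, which exceeds the simultaneous guarantee by an unbounded factor when $m=n$.

Two questions remain open. The first is the leading constant when $n=\Theta(m\log m)$, where our bounds match only up to a constant factor. The second concerns ties. Like the bound $2n-1$ in [1], our lower bound is about the worst SPE and uses unfavorable tie-breaking. This is unavoidable for $n\le m$, where giving each player her own bus is always an SPE outcome. For $n>m$, we do not know whether some fixed order always has at least one SPE of ratio $O(n/m)$ for $E$.
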